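\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\mathcal{T}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{The Exact Two-to-Infinity Risk of Invariant Subspace Estimation\\ in Multilayer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the subspace shared by $m$ networks on $n$ vertices with edge density $\rho$. Xie (2024) bounded the largest row error of the bias-corrected joint spectral embedding, scaled by $\sqrt n$, by a multiple of $\sqrt{\log n/(mn\rho)}+\log n/\sqrt{mn^2\rho^2}$, assuming that $mn^2\rho^2\gg\log^2n$ and that $m$ is polynomial in $n$. We give a polynomial-time estimator for which the second term is smaller by a factor $\sqrt{n\log n}$. It only needs $mn^2\rho^2$ and $mn\rho/\log n$ to exceed a constant, and it allows any number of layers, each possibly rank deficient. We then determine the leading constant. If these two quantities and $m$ diverge and the edge variances are of order $\rho$, the local minimax error at every model is $(1+o(1))r_n$, where $r_n$ solves $\sum_i\exp\{-r_n^2\lambda_{\min}(\I_i)/2\}=1$ for explicit information matrices $\I_i$. It is attained in polynomial time by an estimator with asymptotically normal rows. The same formula holds whether the expected number of edges in a layer diverges, converges, or vanishes.
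\end{abstract}

\section{Introduction}

\subsection{Background}

A multilayer network is a collection of graphs on one vertex set. In the common subspace independent edge (COSIE) model \cite{AAC}, layer $t$ has edge probability matrix $UB_tU\T$. The $n\times d$ orthonormal matrix $U$ is shared, and the score matrix $B_t$ belongs to the layer. Multilayer stochastic block models and mixed membership models are special cases. The $i$th row of $U$ describes vertex $i$, so simultaneous statements about all vertices call for error bounds in the two-to-infinity norm.

The main theorem of Xie \cite[Theorem 3.1]{Xie} gives such a bound for layers that are too sparse to be analyzed separately. Suppose that $U$ is delocalized, all singular values of all $B_t$ are of order $n\rho$, $m\le n^{O(1)}$, and $mn^2\rho^2\gg\log^2n$. Once its bias has been iterated away, the bias-corrected joint spectral embedding (BCJSE) satisfies
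\begin{equation}\label{eq:xie}
\sqrt n\,\|\wh U\sgn(\wh U\T U)-U\|_{2\to\infty}\lesssim\sqrt{\frac{\log n}{mn\rho}}+\frac{\log n}{\sqrt{mn^2\rho^2}}
\end{equation}
with high probability. The second term dominates whenever the degrees within a layer are bounded. We ask how small the left-hand side can be made by any estimator.

\subsection{Overview}

The answer has three parts.
\begin{itemize}
\item \emph{A faster rate under weaker conditions.} Theorem \ref{thm:rate} replaces the second term of \eqref{eq:xie} by $\sqrt{\log n/(mn^3\rho^2)}$. It also removes the logarithms from the condition on $mn^2\rho^2$, the upper bound on $m$, and the requirement that each layer have full rank. For example, if $m=n$ and $n\rho=n^{-1/2}\log^2n$, the bound improves from $1/\log n$ to $n^{-1/4}(\log n)^{-1/2}$.
\item \emph{The exact constant and a limit theorem.} Theorem \ref{thm:upper} gives an estimator whose error is at most $(1+o_p(1))r_n$ for an explicit $r_n$, and whose $i$th row is asymptotically normal with covariance $(n\I_i)^{-1}$. The matrix $\I_i$ is the usual Fisher information of vertex $i$ with each score matrix replaced by a posterior mean. This accounts for layers with too few edges to identify their own score matrix.
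\item \emph{A matching lower bound at every model.} Theorem \ref{thm:lower} shows that no estimator achieves $(1-\eta)r_n$ on a shrinking neighborhood of the model, even if it is told the unordered list of score matrices.
\end{itemize}

\subsection{Related work}

Spectral estimators for the COSIE model and its submodels are analyzed in \cite{AAC,ZT,LL,Xie}, and a bound similar to \eqref{eq:xie} for rectangular matrices appears in \cite{CLC}. Tensor power iterations reach the spectral norm rate $\sqrt{\log n/(mn\rho)}$ in mixture multilayer block models \cite{JLLX}. Lei, Zhang and Zhu \cite{LZZ} give low-degree evidence that polynomial-time methods need $mn^2\rho^2\gtrsim1$, up to logarithmic factors.

The closest work after \cite{Xie} is that of Agterberg \cite{Agt}. For homoskedastic subgaussian noise and $m\le n^2$, he shows that gradient refinement removes the quadratic term from the Frobenius error of the sum-of-squares estimator and reaches the minimax rate. The update in our Algorithm \ref{alg:one} is a sample-split version of the same tensor power step. His results do not cover sparse Bernoulli layers, row-wise error, or the regime in which the score matrices cannot be estimated. Row-wise efficient estimators are known for a single random dot product graph \cite{XX}, and for dense multilayer latent space models with $m^2\log^2n=o(n)$ \cite{XH}. In both settings the nuisance parameters can be estimated consistently. Two-to-infinity minimax rates for a single graph are studied in \cite{YL}, and the limit law of the two-to-infinity error of the singular value decomposition in matrix denoising in \cite{CC}.

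Several of our tools come from elsewhere. The pilot estimator uses Grothendieck's inequality as in Gu\'edon and Vershynin \cite{GV}. Efficient estimation with estimated optimal instruments goes back to Chamberlain \cite{Cha} and Newey \cite{New}, and empirical Bayes weights in problems with many nuisance parameters to Lindsay \cite{Lin}. Our posterior mean estimator is a tensor form of Robbins's formula \cite{Rob}. Hypercube constructions give exact sup-norm constants in nonparametric regression \cite{Kor}. To pass from resampled layers to permuted layers we use a theorem of Han and Niles-Weed \cite{HNW}.

\subsection{Paper organization}

Section \ref{sec:model} describes the model and the two estimators. Section \ref{sec:main} states the results and the key lemmas. Section \ref{sec:example} evaluates $r_n$ in a two-block model, and Section \ref{sec:disc} discusses limitations. The proofs are in the appendices.

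\subsection{Notations}

We write $\|\cdot\|$ for the spectral norm of a matrix and for the Euclidean norm of a vector or tensor. The largest row norm of $M$ is $\|M\|_{2\to\infty}$, and $\|M\|_{\infty\to1}$ is the maximum of $x\T My$ over sign vectors $x,y$. The $k$th largest eigenvalue and singular value are $\lambda_k(M)$ and $\sigma_k(M)$. The operator $\mathcal H$ sets the diagonal to zero, and $\mathtt{eigs}(M;d)$ returns $d$ leading orthonormal eigenvectors. If $M=W_1DW_2\T$ is a singular value decomposition, then $\sgn(M)=W_1W_2\T$. For orthonormal $\wh U,U\in\mathbb R^{n\times d}$ put
\[
\Delta(\wh U,U)=\wh U\sgn(\wh U\T U)-U,\qquad L(\wh U,U)=\sqrt n\,\|\Delta(\wh U,U)\|_{2\to\infty}.
\]
A graph $a$ is identified with its adjacency matrix, and $|a|$ is its number of edges. The submatrix with rows $R$ and columns $S$ is $a[R,S]$, and $a^R$ is $a$ with the entries outside $R\times R$ set to zero. The rows of $X$ indexed by $R$ form $X_R$. The positive constants $c,K$ may change from line to line and do not depend on $m,n,\rho$.

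\section{Model Setup and Methodology}\label{sec:model}

\subsection{Multilayer networks with invariant subspace}

We observe symmetric matrices $A_1,\dots,A_m$ with independent entries $A_{tij}\sim\mathrm{Bernoulli}(P_{tij})$, $i\le j$, where $P_t=UB_tU\T$ and $B_t$ is symmetric. Let $E_t=A_t-P_t$. Given a sparsity factor $\rho\in(0,1]$, put $X=\sqrt nU=[x_1,\dots,x_n]\T$ and $C_t=B_t/(n\rho)$. Then
\[
P_{tij}=\rho\,x_i\T C_tx_j,\qquad n^{-1}\textstyle\sum_ix_ix_i\T=I_d .
\]
We use the following quantities throughout:
\[
\nu=n^2\rho,\qquad\theta=\nu\wedge1,\qquad N=mn\rho\,\theta,\qquad s_n=\min\Big\{mn^2\rho^2,\ \frac{mn\rho}{\log n}\Big\}.
\]
Thus $\nu$ is the order of the expected number of edges in a layer. The quantity $N$ is the order of the number of edges at a typical vertex that are not alone in their layer. The algorithms take as input $d$, $\rho$, and the constant $\kappa$ in the assumptions of Section \ref{sec:main}. Any $\rho$ of the right order and any valid $\kappa$ may be used.

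\subsection{Instrumental joint embedding}

Fix a vertex set $R$ and vectors $w_{tj}\in\mathbb R^d$, $j\in R$, which we call instruments. For $k\notin R$ let $y_k=\sum_t\sum_{j\in R}A_{tkj}w_{tj}$. Then
\begin{equation}\label{eq:iv}
y_k=J(x_k+z_k),\qquad J=\rho\sum_{t,j}w_{tj}x_j\T C_t,\qquad z_k=J^{-1}\sum_{t,j}E_{tkj}w_{tj},
\end{equation}
provided that $J$ is invertible. If the instruments are independent of the edges used in $y_k$, then $z_k$ has conditional mean zero, however inaccurate the instruments are. The unknown matrix $J$ can be removed by normalizing with the vectors $y_k$ of a set $T$ of anchor vertices.

\begin{algo}[Instrumental joint embedding]\label{alg:one}\leavevmode
\begin{enumerate}
\item Assign the vertices independently and uniformly to sets $F_1,\dots,F_5$. Let $T=F_5$.
\item For $(R,S)=(F_1,F_2)$ (run 1) and $(R,S)=(F_3,F_4)$ (run 2):
\begin{enumerate}
\item Let $M=(mn\rho^2)^{-1}\mathcal H(\sum_tA_t[R,S]A_t[R,S]\T)$. Let $\wh M$ be its Frobenius projection onto the convex set $\{Z\succeq0:\max_jZ_{jj}\le\kappa^4\}$.
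\item Let $V=\sqrt n\,\mathtt{eigs}(\wh M;d)$, with rows $v_j$, $j\in R$.
\item Compute $y_k$ for $k\notin R\cup S$ with the instruments $w_{tj}=(\nu\vee1)^{-1}V\T A_t[R,R]Vv_j$.
\end{enumerate}
\item For $k\in T$ let $q_k$ be the vector $y_k$ of run 1. Set $\wh x_i=(\sum_{k\in T}y_kq_k\T)^{-1}y_i$, taking the $y$'s from run 2 if $i\in F_1\cup F_2$ and from run 1 otherwise.
\item Return an orthonormal basis $\widetilde U$ of the column space of $[\wh x_1,\dots,\wh x_n]\T$.
\end{enumerate}
\end{algo}

\subsection{Empirical Bayes instruments}

Let $p_t$ be the law of $A_t$, let $\bar p=m^{-1}\sum_tp_t$, and define
\[
\bar C(a)=\frac{\sum_tp_t(a)C_t}{\sum_tp_t(a)},\qquad\bar C_t=\bar C(A_t),\qquad\varsigma(u)=\max\{u(1-\rho u),(2\kappa)^{-2}\}.
\]
If $(C,A)$ denotes $(C_t,A_t)$ for a uniformly random $t$, then $\bar C:=\bar C(A)=\E(C\mid A)$. The best instruments for vertex $i$ will turn out to be $\bar C_tx_j/\varsigma(x_i\T\bar C_tx_j)$. The next algorithm estimates them.

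Put $\ell=\sqrt{\log\log n}$. We call the model \emph{thick} if $\nu>\ell$ and \emph{thin} otherwise. Let $\Pi$ be the projection onto the Frobenius ball of radius $\kappa\sqrt d$. For a tensor $M\in(\mathbb R^{d\times d})^{\otimes k}$, let $M[\psi_1,\dots,\psi_j]$ be the contraction of its first $j$ slots with the matrices $\psi_1,\dots,\psi_j$.

\begin{algo}[Empirical Bayes joint embedding]\label{alg:two}\leavevmode
\begin{enumerate}
\item Put each layer in a training set $\tr$ independently with probability $\epsilon=(s_n\wedge m)^{-1/2}$. Run Algorithm \ref{alg:one} on these layers with $2\kappa$ in place of $\kappa$. Let $V=\sqrt n\,\widetilde U=[v_1,\dots,v_n]\T$.
\item In the thick case, let $\wh c(a)=\Pi(V\T aV/\nu)$. In the thin case, let $\psi_e=v_jv_k\T+v_kv_j\T$ for an edge $e=\{j,k\}$ and $\psi_e=v_jv_j\T$ for a loop at $j$. For $0\le k\le\ell^2+1$ define
\[
\wh M_k=\frac1{\epsilon m\nu^k}\sum_{t\in\tr:\,|A_t|=k}\ \sum_{(f_1,\dots,f_k)}\psi_{f_1}\otimes\dots\otimes\psi_{f_k},
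\]
where the inner sum runs over the $k!$ orderings of the edges of $A_t$ and equals $1$ if $k=0$. If $a$ has edges $e_1,\dots,e_k$ with $k\le\ell^2$, let
\[
\wh c(a)=\Pi\big(\wh M_{k+1}[\psi_{e_1},\dots,\psi_{e_k}]\big/\wh M_k[\psi_{e_1},\dots,\psi_{e_k}]\big).
\]
Let $\wh c(a)=0$ if $|a|>\ell^2$ or the denominator vanishes.
\item Assign the vertices independently and uniformly to $\lceil\sqrt n\rceil$ folds, and let $T$ be the first fold. For each fold $F$ put $R=[n]\setminus(F\cup T)$ and $\wh C_t^F=\wh c(A_t^R)$. For $i\in F$ compute
\[
w_{tj}^{(i)}=\frac{\wh C_t^Fv_j}{\varsigma(v_i\T\wh C_t^Fv_j)},\qquad y_k^{(i)}=\sum_{t\notin\tr}\sum_{j\in R}A_{tkj}w_{tj}^{(i)},\qquad\wh x_i=\Big(\frac1{|T|}\sum_{k\in T}y_k^{(i)}v_k\T\Big)^{-1}y_i^{(i)}.
\]
\item Return an orthonormal basis $\wh U$ of the column space of $[\wh x_1,\dots,\wh x_n]\T$.
\end{enumerate}
\end{algo}

If a step of either algorithm is undefined, the output is arbitrary. Both algorithms run in time polynomial in $m$ and $n$. The projection in Algorithm \ref{alg:one} is a semidefinite program, and the proof applies to any feasible point within Frobenius distance one of $\wh M$. The tensors in Algorithm \ref{alg:two} have $(\log n)^{O(1)}$ entries.

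\section{Main Results}\label{sec:main}

\subsection{Entrywise perturbation bound}

\begin{assumption}[Delocalization and aggregate signal]\label{as:one}
The rank $d$ and the constant $\kappa\ge1$ are fixed, $\max_i\|x_i\|\le\kappa$, $\max_t\|C_t\|\le\kappa$, and $m^{-1}\sum_tC_t^2\succeq\kappa^{-1}I_d$.
\end{assumption}

\begin{theorem}\label{thm:rate}
Suppose Assumption \ref{as:one} holds, and fix $\alpha>0$. There is a constant $K=K(\alpha,d,\kappa)$ such that if $n\wedge s_n\ge K$, then with probability at least $1-n^{-\alpha}$ the output of Algorithm \ref{alg:one} satisfies
\[
L(\widetilde U,U)\le K\sqrt{\frac{\log n}{N}}\asymp\sqrt{\frac{\log n}{mn\rho}}+\sqrt{\frac{\log n}{mn^3\rho^2}},\qquad\|\Delta(\widetilde U,U)\|_\Fr\le\frac K{\sqrt N}.
\]
\end{theorem}

The hypotheses of \cite[Theorem 3.1]{Xie} imply Assumption \ref{as:one} and $s_n\to\infty$. Thus Theorem \ref{thm:rate} applies whenever \eqref{eq:xie} does, and its bound is never of larger order. The Frobenius bound has no logarithm. A different estimator is needed for the polynomial gain: by \cite[Theorem 3.3]{Xie}, the scaled rows of BCJSE do fluctuate at the order $(mn^2\rho^2)^{-1/2}$ when $n\rho\le1$.

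\begin{corollary}\label{cor:exact}
Consider a multilayer stochastic block model with $d$ communities that satisfies Assumption \ref{as:one}. Declare two vertices to be in the same community if their rows of $\sqrt n\,\widetilde U$ are within distance one. If $n\wedge s_n$ exceeds a constant depending on $(\alpha,d,\kappa)$, this recovers the communities exactly with probability at least $1-n^{-\alpha}$.
\end{corollary}

Indeed, $L(\widetilde U,U)\le Ks_n^{-1/2}\le1/4$. Vertices in one community have the same $x_i$, and vertices in different communities, of sizes $n_1$ and $n_2$, are at distance $(n/n_1+n/n_2)^{1/2}\ge2$. The discussion in \cite{Xie} asks whether $m^{1/2}n\rho\gg\log n$ is the computational threshold for exact recovery. The corollary shows that it is not: when $m\ge\log^2n$, a large constant value of $m^{1/2}n\rho$ suffices.

\subsection{Exact risk and entrywise limit theorem}

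\begin{assumption}[Signal-to-noise ratio]\label{as:two}
$s_n\to\infty$ as $n\to\infty$.
\end{assumption}

\begin{assumption}[Nondegenerate edges]\label{as:three}
$\rho/\kappa\le P_{tij}\le1-1/\kappa$ for all $t,i,j$.
\end{assumption}

Assumption \ref{as:three} is also used for the test in \cite[Theorem 3.4]{Xie}. It makes the truncation in $\varsigma$ inactive at $x_i\T C_tx_j$ and at $x_i\T\bar Cx_j$. Define the information matrices $\I_i$ and the radius $r_n>0$ by
\begin{equation}\label{eq:info}
\I_i=m\rho\sum_{j=1}^n\E\bigg\{\frac{\bar Cx_jx_j\T\bar C}{\varsigma(x_i\T\bar Cx_j)}\bigg\},\qquad\sum_{i=1}^n\exp\Big\{-\frac{r_n^2\,\lambda_d(\I_i)}2\Big\}=1 .
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:one}--\ref{as:three} hold and $m\to\infty$. Let $\wh U$ be the output of Algorithm \ref{alg:two}. Then for every $\eta>0$,
\[
\PP\{L(\wh U,U)\le(1+\eta)r_n\}\to1 .
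\]
Moreover, for every sequence of vertices $i=i_n$, the vector $\sqrt n\,\I_i^{1/2}\Delta(\wh U,U)\T e_i$ converges in distribution to $\mathrm N_d(0,I_d)$.
\end{theorem}

Let $\mathcal N_n$ be the set of models obtained by moving each $x_i$ by at most $r_n$ and reordering the layers. That is, $P'_{tij}=\rho\,(x_i')\T C_{\pi(t)}x_j'$, where $\max_i\|x_i'-x_i\|\le r_n$ and $\pi$ is a permutation of $[m]$. For such a model, let $\PP'$ be the law of the data and let $U'$ be an orthonormal basis of the column space of $X'$. The loss does not depend on the choice of basis.

\begin{theorem}\label{thm:lower}
Suppose Assumptions \ref{as:one}--\ref{as:three} hold, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Every sequence of estimators $\check U$, possibly randomized, satisfies
\[
\inf_{\mathcal N_n}\PP'\{L(\check U,U')\le(1-\eta)r_n\}\to0 .
\]
\item[(b)] If $m\to\infty$, then Algorithm \ref{alg:two}, run with $2\kappa$ in place of $\kappa$, satisfies
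\[
\inf_{\mathcal N_n}\PP'\{L(\wh U,U')\le(1+\eta)r_n\}\to1 .
\]
\end{enumerate}
\end{theorem}

With $C_\circ=m^{-1}\sum_tC_t$, Lemma \ref{lem:info} below gives
\begin{equation}\label{eq:order}
r_n^2\asymp\frac{\log n}{mn\rho\,\{\theta+\sigma_d^2(C_\circ)\}} .
\end{equation}
Hence the two-to-infinity rate in Theorem \ref{thm:rate} is optimal at every model covered by Theorem \ref{thm:lower} when $n^2\rho\gtrsim1$. When $n^2\rho\to0$, it is optimal at every such model in which averaging the layers cancels part of the signal, so that $C_\circ$ is singular. The optimal rate therefore changes form at one edge per layer, whereas that of BCJSE changes form at one edge per vertex per layer.

For $n\rho\le1$, the limit theorem in \cite{Xie} requires $mn^2\rho^2\gg\log^4n$. Theorem \ref{thm:upper} holds under Assumption \ref{as:two}, and its covariance is smaller by a factor of order at least $\min\{(n\rho)^{-1},n\}$.

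\subsection{Proof architecture}

Both upper bounds start from one identity. Suppose \eqref{eq:iv} holds and $\wh x_i=(\sum_{k\in T}y_kq_k\T)^{-1}y_i$. With $G=\sum_{k\in T}x_kq_k\T$ and $\Xi=\sum_{k\in T}z_kq_k\T$, we have $\wh x_i=(G+\Xi)^{-1}(x_i+z_i)$, and so
\begin{equation}\label{eq:key}
G\wh x_i=x_i+z_i',\qquad z_i'=z_i-\Xi(G+\Xi)^{-1}(x_i+z_i).
\end{equation}
The matrix $G$ does not depend on the instruments. Different vertices can therefore use different instruments, and the output still spans the column space of $[x_1+z_1',\dots,x_n+z_n']\T$.

Because $z_i$ has no bias, Theorem \ref{thm:rate} only needs a pilot with constant correlation.

\begin{lemma}\label{lem:pilot}
Under the conditions of Theorem \ref{thm:rate}, each run of Algorithm \ref{alg:one} satisfies $\max_j\|v_j\|\le K$ and $\sigma_d(V\T X_R/n)\ge c$ with probability $1-O(n^{-\alpha-1})$.
\end{lemma}

For Theorem \ref{thm:upper}, the difficulty is that the condition number of $\I_i$ can be of order $1/\theta$. The posterior means must then be estimated to accuracy $o(\sqrt\theta)$, which can be finer than the accuracy of the pilot. This is possible up to a change of basis, and a change of basis in the instruments does not affect $\wh x_i$.

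\begin{lemma}\label{lem:learn}
Under the conditions of Theorem \ref{thm:upper}, let $H=V\T X/n$ in Algorithm \ref{alg:two}. Then
\[
\max_F\frac1m\sum_{t\notin\tr}\|\wh C_t^F-H\bar C_tH\T\|^2=o_p(\theta).
\]
\end{lemma}

For the lower bound, call $X'$ \emph{admissible} if $\max_i\|x_i'-x_i\|\le r_n$. Define $p_t'$, $\bar p'$, $\bar C'$ and $\I_i'$ by the formulas above with $X'$ in place of $X$. Let $\QQ_{X'}=\bigotimes_tp_t'$ in the thick case and $\QQ_{X'}=(\bar p')^{\otimes m}$ in the thin case. Let $\mathsf D_\gamma(q\|p)=\gamma^{-1}\log\sum_ap(a)\{q(a)/p(a)\}^{1+\gamma}$ be the R\'enyi divergence of order $1+\gamma$.

\begin{lemma}\label{lem:div}
Suppose Assumptions \ref{as:one}--\ref{as:three} hold, and fix $\gamma\in(0,1]$. Uniformly over admissible $X',X''$ that differ only in one row $i$, with $x_i''=x_i'+h$ and $\|h\|\le r_n$,
\[
\mathsf D_\gamma(\QQ_{X''}\|\QQ_{X'})\le(1+\gamma+o(1))\,h\T\I_ih/2 .
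\]
\end{lemma}

The rows are dependent under $(\bar p')^{\otimes m}$. We deduce Theorem \ref{thm:lower} from this one-row bound by counting the edges of a hypercube, which needs no independence.

\section{An Explicit Example}\label{sec:example}

Take two communities of equal size, with $x_i=(1,\tau_i)\T$ and $\tau_i=\pm1$. Fix $b\in(0,1)$, let $C_t=\mathrm{diag}(1,\pm b)$ with each sign in half of the layers, and let $\rho\to0$. The block probability matrices are of the type used in the simulations of \cite{Xie}. Here $\bar C=\mathrm{diag}(1,b\mu)$, where $\mu$ is the posterior mean of the sign of the layer. With $q=\E\{b^2\mu^2/(1-b^2\mu^2)\}$, formula \eqref{eq:info} gives
\[
\I_i\sim mn\rho\begin{pmatrix}1+q&-\tau_iq\\-\tau_iq&q\end{pmatrix},\qquad r_n^2\sim\frac{4\log n}{mn\rho\,(1+2q-\sqrt{1+4q^2})}.
\]
If $\nu\to\infty$, then $q\to b^2/(1-b^2)$. If $\nu\to\nu_0\in(0,\infty)$, then $\mu^2$ converges in law to $\tanh^2\{(\xi_+-\xi_-)\operatorname{artanh}b\}$, where $\xi_\pm$ are independent Poisson variables with means $\nu_0(1\pm b)/4$. If $\nu\to0$, the leading contribution to $q$ comes from layers with one edge. These have probability asymptotic to $\nu/2$ and $\mu^2\to b^2$, so
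\[
r_n^2\sim\frac{4(1-b^4)}{b^4}\cdot\frac{\log n}{mn^3\rho^2}.
\]

\section{Discussion}\label{sec:disc}

We have found the rate and the leading constant of the two-to-infinity error in the COSIE model. The rate holds for every $m$. Attaining the constant uses Assumption \ref{as:three} and $m\to\infty$, the latter because Algorithm \ref{alg:two} holds out whole layers. The algorithms need the order of $\rho$ and a bound $\kappa$, which BCJSE does not. Their tuning was chosen for the proofs, and we make no claim about finite-sample performance. We have not treated growing $d$ or the regime $mn^2\rho^2\to0$, where \cite{LZZ} suggests a computational barrier. The constant when $mn\rho\asymp\log n$ is also left open.

\appendix

\section{Preliminary Results}

We may assume that $s_n\ge1$ and that $n$ is large. The definitions give $P_{tij}\le\kappa^3\rho$ and
\begin{equation}\label{eq:basic}
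N\ge s_n\log n,\quad N(\nu\vee1)\ge ns_n,\quad m\nu\ge n\log n,\quad m\nu^2\ge n^2s_n,\quad m\theta^2\ge1 .
\end{equation}
By passing to subsequences, we treat the thick and thin cases separately in asymptotic statements. Besides the inequalities of Hoeffding and Bernstein, we use four standard facts.
\begin{enumerate}
\item[(F1)] If $Y$ is a sum of independent Bernoulli variables with $\E Y\le\mu$, its $k$th factorial moment is at most $\mu^k$. Hence $\PP(Y\ge k)\le\mu^k/k!\le(e\mu/k)^k$.
\item[(F2)] (Rosenthal) For independent centered $Y_l$ and $q\ge2$, $\E|\sum Y_l|^q\le K_q\{(\sum\E Y_l^2)^{q/2}+\sum\E|Y_l|^q\}$.
\item[(F3)] (Grothendieck; see \cite{GV}) If $Z\succeq0$ and $\max_jZ_{jj}\le1$, then $|\langle M,Z\rangle|\le2\|M\|_{\infty\to1}$.
\item[(F4)] (Symmetrization \cite[Lemma 2.3.7]{VW}) Let $Y_l(f)$ be independent processes on a finite index set with $\mathrm{var}\sum_lY_l(f)\le u^2/8$ for all $f$. With independent random signs $\varepsilon_l$,
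\[
\textstyle\PP\{\max_f|\sum_l(Y_l(f)-\E Y_l(f))|>u\}\le4\,\PP\{\max_f|\sum_l\varepsilon_lY_l(f)|>u/4\}.
\]
\end{enumerate}

\begin{lemma}\label{lem:geom}
For any orthonormal $\wh U$, the matrix $\Delta=\Delta(\wh U,U)$ satisfies $U\T\Delta=-\Delta\T\Delta/2$. If $\wh U$ spans the column space of $U+Z$ with $\|Z\|\le1/4$, then $\Delta=Z+(U+Z)Q$, where for every $d\times d$ matrix $\Gamma$,
\[
\|Q\Gamma\|\le3\|U\T Z\Gamma\|+3\|Z\|\,\|Z\Gamma\| .
\]
\end{lemma}

\begin{proof}
The matrix $U\T(U+\Delta)$ is symmetric, and its eigenvalues are the cosines of the principal angles. Expanding $(U+\Delta)\T(U+\Delta)=I_d$ gives the first claim. Since $1-\cos\le\sin^2$ on $[0,\pi/2]$, we also get
\[
\|\Delta\|\le\sqrt2\,\|(I_n-UU\T)\wh U\|\le\sqrt2\,\|Z\|/(1-\|Z\|)\le2\|Z\| .
\]
Define $Q$ by $U+\Delta=(U+Z)(I_d+Q)$. Multiplying by $U\T$ gives $(I_d+U\T Z)Q=-U\T Z-\Delta\T\Delta/2$. Therefore $\frac34\|Q\Gamma\|\le\|U\T Z\Gamma\|+\|Z\|(\|Z\Gamma\|+\frac54\|Q\Gamma\|)$. Rearranging finishes the proof.
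\end{proof}

Write $\Sigma=mn\rho\,\E\bar C^2$ and $\mu_i=\lambda_d(\I_i)$. Let $\I_i^\circ=\rho\sum_{t,j}C_tx_jx_j\T C_t/\varsigma(x_i\T C_tx_j)$ be the analogue of $\I_i$ for known score matrices.

\begin{lemma}\label{lem:info}
Suppose Assumptions \ref{as:one} and \ref{as:three} hold.
\begin{enumerate}
\item[(a)] $c\Sigma\preceq\I_i\preceq K\Sigma$ and $c(C_\circ^2+\theta I_d)\preceq\E\bar C^2\preceq K(C_\circ^2+\theta I_d)$. In particular $\Sigma\succeq cNI_d$, and $c\log n\le r_n^2\mu_i\le K\log n$ for all $i$.
\item[(b)] $\E\|\bar C-C\|_\Fr^2\le K/\nu$. In the thick case, $\max_i\|\I_i-\I_i^\circ\|=o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The comparison of $\I_i$ with $\Sigma$ holds because the denominators in \eqref{eq:info} lie in $[c,K]$ and $\sum_jx_jx_j\T=nI_d$. The statistic $\check C=X\T AX/\nu$ satisfies $\E(\check C\mid C)=C$ and $\E\|\check C-C\|_\Fr^2\le K/\nu$. The posterior mean has no larger mean squared error. This proves (b), since the summands in \eqref{eq:info} are Lipschitz in $\bar C$.

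For a unit vector $h$, conditioning first on $C$ and then on $A$ gives
\[
\kappa^{-1}\le\E\|Ch\|^2=\E\langle Ch,\check Ch\rangle=\E\langle\bar Ch,\check Ch\rangle\le(\E\|\bar Ch\|^2)^{1/2}(K/\theta)^{1/2}.
\]
So $\E\bar C^2\succeq c\theta I_d$. Also $\E\bar C^2=C_\circ^2+\E(\bar C-C_\circ)^2$, and
\[
\E\|\bar C-C_\circ\|_\Fr^2\le\E\|\bar C-\bar C(0)\|_\Fr^2\le K\PP(A\ne0)\le K\theta .
\]
These facts give the bounds on $\E\bar C^2$. Finally, \eqref{eq:info} implies $r_n^2\min_i\mu_i\le2\log n\le r_n^2\max_i\mu_i$, and all $\mu_i$ are comparable to $\lambda_d(\Sigma)$.
\end{proof}

Under Assumption \ref{as:two}, it follows from \eqref{eq:basic} that $r_n\to0$, and that $r_n\le n^{-1/3}$ in the thin case. In particular, every admissible $X'$ satisfies Assumption \ref{as:three} with $2\kappa$.

\begin{lemma}\label{lem:stable}
Under Assumptions \ref{as:one}--\ref{as:three}, $h\T\I_i'h=(1+o(1))h\T\I_ih$ uniformly over $i$, $h$, and admissible $X'$.
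\end{lemma}

\begin{proof}
In the thick case, the proof of Lemma \ref{lem:info}(b) applies to $X'$, using the unbiased statistic $\rho^{-1}(X')^+A\{(X')^+\}\T$, where $(X')^+$ is the pseudoinverse. Replacing $X$ by $X'$ changes $\I_i^\circ$ by $O(Nr_n)$. Thus $\|\I_i'-\I_i\|=o(N)$, which suffices.

In the thin case, take $\|h\|=1$ and write $h\T\I_ih=mn\rho\sum_a\bar p(a)g(a)$, where
\[
g(a)=\frac1n\sum_j\frac{(h\T\bar C(a)x_j)^2}{\varsigma(x_i\T\bar C(a)x_j)}\asymp\|\bar C(a)h\|^2 .
\]
Define $g'$ in the same way from $X'$. Multiplying the likelihood ratios of the edges gives $|\log\{p_t'(a)/p_t(a)\}|\le Kr_n(|a|+\nu)$. As $C_t$ is bounded, this implies $\|\bar C'(a)-\bar C(a)\|\le Kr_n(|a|+\nu)$. Replacing first $X$ and then $\bar C(a)$ in the formula for $g$, we obtain
\[
|g'(a)-g(a)|\le Kr_ng(a)+Kr_n(|a|+\nu).
\]
Moreover, $g'$ is bounded, and coupling the edges gives $\sum_a|\bar p'(a)-\bar p(a)|\le Kr_n\nu$. Hence
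\[
\Big|\sum\bar p'g'-\sum\bar pg\Big|\le Kr_n\sum\bar pg+Kr_n\nu\le Kr_n\ell\sum\bar pg ,
\]
because $\sum\bar pg\ge c\theta\ge c\nu/\ell$. Since $r_n\ell\to0$, the proof is complete.
\end{proof}

\section{Proof of the Entrywise Perturbation Bound (Theorem \ref{thm:rate})}

In this appendix, constants may depend on $\alpha$, and ``w.h.p.'' means with probability $1-O(n^{-\alpha-1})$. We take $q=2\lceil\alpha+1\rceil$ in (F2). By Hoeffding's inequality, w.h.p.\ $X_{F_a}\T X_{F_a}\succeq(n/6)I_d$ for $a=1,\dots,5$. We fix such a partition.

\subsection{Proof of Lemma \ref{lem:pilot}}

Put $D=n\rho$, $s=s_n\wedge n$, and
\[
M^*=\frac1{mn\rho^2}\sum_tP_t[R,S]P_t[R,S]\T=X_R\Big(\frac1m\sum_tC_t\frac{X_S\T X_S}nC_t\Big)X_R\T .
\]
This matrix is feasible for the projection, has rank $d$, and satisfies $\lambda_d(M^*)\ge n/(36\kappa)$. We claim that w.h.p.
\begin{equation}\label{eq:cut}
\|M-M^*\|_{\infty\to1}\le Kn^2s^{-1/4}.
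\end{equation}

\emph{The case $m<\sqrt s$.} Here $D\ge\sqrt s\log n$. By the matrix and scalar Bernstein inequalities, w.h.p.\ all layers satisfy $\|E_t[R,S]\|\le K\sqrt{D\log n}\le KDs^{-1/4}$ and have degrees at most $KD$. Since $\|P_t\|\le\kappa D$ and $mn\rho^2=mD^2/n$, we get $\|M-M^*\|\le Kns^{-1/4}$. This implies \eqref{eq:cut}.

\emph{The case $m\ge\sqrt s$.} The columns $a_l$ of the matrices $A_t[R,S]$ are independent, and there are at most $mn$ of them. Let $g_l=\|a_l\|^2(\|a_l\|^2-1)$, so that $|x\T\mathcal H(a_la_l\T)y|\le g_l$ for all sign vectors $x,y$. The power $g_l^k$ is a linear combination of the falling factorials of $\|a_l\|^2$ of orders $2,\dots,2k$. By (F1), $\E g_l^k\le K_k(D^2+D^{2k})$.

Put $b=mn(D^2+D^4)$. As $mD^2\ge1$, we have $b\ge n(D\vee1)^4$. Hence $\sum_l\E g_l^{2k}\le K_kb^kn^{1-k}$ for $k\ge1$. By (F2), $\E|\sum_l(g_l^2-\E g_l^2)|^q\le Kb^qn^{-q/2}$, and so $\sum_lg_l^2\le Kb$ w.h.p.

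Apply (F4) to $Y_l(x,y)=x\T\mathcal H(a_la_l\T)y$, with $u$ a large multiple of $\sqrt{nb}$. Conditionally on the columns, use Hoeffding's inequality and a union bound over at most $4^n$ pairs $(x,y)$. This gives, w.h.p.,
\[
\|M-\E M\|_{\infty\to1}\le\frac{K\sqrt{nb}}{mD^2/n}\le Kn^2\Big(\frac1{\sqrt mD}+\frac1{\sqrt m}\Big)\le Kn^2s^{-1/4}.
\]
Finally, $\E M=\mathcal H(M^*)$ and $\|\mathcal H(M^*)-M^*\|_{\infty\to1}\le\kappa^4n$. This proves \eqref{eq:cut}.

The variational inequality for a convex projection and (F3) now give
\[
\|\wh M-M^*\|_\Fr^2\le\langle M-M^*,\wh M-M^*\rangle\le4\kappa^4\|M-M^*\|_{\infty\to1}.
\]
For $s$ above a constant, we thus have $\|\wh M-M^*\|\le\lambda_d(M^*)/4$, and so $\lambda_d(\wh M)\ge3\lambda_d(M^*)/4$. Since $\wh M\succeq0$, we have $\kappa^4\ge\wh M_{jj}\ge\lambda_d(\wh M)\|v_j\|^2/n$. This bounds $\|v_j\|$. Every unit vector $u$ in the column space of $V$ satisfies
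\[
\kappa^2\|X_R\T u\|^2\ge u\T M^*u\ge\lambda_d(\wh M)-\|\wh M-M^*\|\ge cn .
\]
This gives $\sigma_d(V\T X_R/n)\ge c$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Consider one run. The pilot, the matrices $A_t[R,R]$, and the edges in $y_k$ for $k\notin R\cup S$ use disjoint sets of vertex pairs. Condition on a pilot satisfying Lemma \ref{lem:pilot}, and put $H=V\T X_R/n$. Note that $\|H\|\le1$.

\emph{The matrix $J$.} We have $J=(\theta/n)\sum_tV\T A_t[R,R]VHC_t$, and therefore
\[
\E J=NH\Big(\frac1m\sum_tC_tH\T HC_t\Big),\qquad\sigma_d(\E J)\ge cN .
\]
The matrix $J$ is linear in independent edges whose variances sum to at most $Km\nu$, and its coefficients are at most $K\theta/n$. Bernstein's inequality and \eqref{eq:basic} give $\|J-\E J\|\le K(\theta/n)\sqrt{m\nu\log n}\le KN/\sqrt n$ w.h.p. So $\sigma_d(J)\ge cN$ w.h.p.

\emph{The instruments.} We have $\|w_{tj}\|\le Kf_t$, where $f_t=|A_t[R,R]|/(\nu\vee1)$. We claim that w.h.p.
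\begin{equation}\label{eq:ft}
\sum_tf_t^2\le Km\theta,\qquad\max_tf_t\le K\sqrt{N/\log n}.
\end{equation}
By (F1), $\E f_t^k\le K_k\theta$. If $\nu\ge1$, then (F2) also gives $\E|f_t-\E f_t|^{2k}\le K_k\nu^{-k}$. In either case $\E|f_t^2-\E f_t^2|^k\le K_k\theta(\nu\vee1)^{-k/2}$. As $m\theta\ge1$, (F2) and Markov's inequality yield
\[
\PP\Big\{\sum_t(f_t^2-\E f_t^2)>m\theta\Big\}\le K(m\nu)^{-q/2}\le Kn^{-q/2}.
\]
For the maximum, let $k=\lceil e^2\kappa^3(\nu\vee1)\sqrt{N/\log n}\rceil$. By (F1), the probability that some layer has at least $k$ edges is at most $m(\theta/e)^k\le m\theta^2e^{-k}\le nNe^{-k}$. By \eqref{eq:basic}, $k\ge\sqrt{(N\vee n)/\log n}$, so this probability is $O(n^{-\alpha-1})$. This proves \eqref{eq:ft}.

\emph{The noise.} Condition also on the edges inside $R$. The vectors $Jz_k=\sum_{t,j}E_{tkj}w_{tj}$ are independent over $k\notin R\cup S$. By \eqref{eq:ft}, each has second moment at most $KN$ and summands at most $K\sqrt{N/\log n}$. Bernstein's inequality gives $\max_k\|Jz_k\|\le K\sqrt{N\log n}$ w.h.p., and also $\E\|Jz_k\|^{2q}\le KN^q$. Applying (F2) to $\sum_k\|Jz_k\|^2$, we conclude that w.h.p.
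\begin{equation}\label{eq:z}
\max_k\|z_k\|\le K\sqrt{\log n/N}\le Ks_n^{-1/2},\qquad n^{-1}\sum_k\|z_k\|^2\le K/N .
\end{equation}

\emph{Combining the runs.} Replace $q_k$ by $(x_k+z_k^{(1)})/n$, where $z_k^{(1)}$ is the noise of run 1. This multiplies all $\wh x_i$ by one invertible matrix, so it does not change the output subspace. For $s_n$ above a constant, $\sigma_d(G)\ge1/7$ in \eqref{eq:key}. By Cauchy--Schwarz and \eqref{eq:z}, $\|\Xi\|\le KN^{-1/2}$ in both runs. Hence $\|z_i'-z_i\|\le KN^{-1/2}$, and the vectors $z_i'$ also satisfy \eqref{eq:z}. Apply Lemma \ref{lem:geom} with $Z=n^{-1/2}[z_1',\dots,z_n']\T$ and $\Gamma=I_d$. It gives $\|Q\|\le KN^{-1/2}$, and both bounds of the theorem follow from $\Delta=Z+(U+Z)Q$. \qed

\section{Proof of the Exact Upper Bound and Limit Theorem (Theorem \ref{thm:upper})}

We have $\epsilon\to0$, $\epsilon m\to\infty$, and $\epsilon s_n\ge\sqrt{s_n}$. By Chebyshev's inequality, $|\tr|/(\epsilon m)\to1$ in probability, and with probability tending to one the training layers satisfy Assumption \ref{as:one} with $2\kappa$. Rotating $V$ changes neither the output subspace nor the statement of Lemma \ref{lem:learn}, so we assume that $V$ is aligned with $X$. Let $\delta=\max_j\|v_j-x_j\|$. Theorem \ref{thm:rate} gives
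\[
\delta=O_p\big(\sqrt{\log n/(\epsilon N)}\big)=o_p(1),\qquad\|H-I_d\|\le\delta,\qquad\|H\|\le1 .
\]
We work on the following event, whose probability tends to one: $\delta\le1/2$; in the thin case $\delta\le n^{-1/3}$; and all folds have size between $\sqrt n/2$ and $2\sqrt n$. The bound in the thin case uses $\epsilon N\ge n/\ell$. We also have
\begin{equation}\label{eq:G}
G:=|T|^{-1}\sum_{k\in T}x_kv_k\T=I_d+o_p(1).
\end{equation}

\subsection{Proof of Lemma \ref{lem:learn}}

The map $\Pi$ is nonexpansive and fixes $\bar C(a)$, $H\bar C(a)H\T$ and $HC_tH\T$. We may therefore bound distances to these matrices before projecting.

\emph{The thick case.} Here $\theta=1$, and by Lemma \ref{lem:info}(b) we may replace $\bar C_t$ by $C_t$. Write
\[
\nu^{-1}V\T A_t^RV-HC_tH\T=\nu^{-1}V\T\{E_t-(E_t-E_t^R)-(P_t-P_t^R)\}V .
\]
Condition on the training data and the folds. The first term does not depend on $F$ and has second moment $O(1/\nu)$. The second has second moment $O(1/(\nu\sqrt n))$, which sums over the folds to $O(1/\nu)$. The third is $O(n^{-1/2})$. Markov's inequality proves the claim.

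\emph{The thin case: reduction.} With probability tending to one, every vertex has at most $Kmn\rho$ edges in all layers together. Then for each fold, $A_t^R\ne A_t$ for at most $K\sqrt n\,mn\rho=Km\nu/\sqrt n=o(m\theta)$ layers. Since $\wh c$ is bounded, we may replace $\wh C_t^F$ by $\wh c(A_t)$.

Let $k_*=1$ if $\nu<1/\ell$ and $k_*=\lfloor\ell^2\rfloor$ otherwise. The expected fraction of layers with more than $k_*$ edges is at most $K\nu^2$ in the first case and $K\nu/\ell^2$ in the second. Both are $o(\theta)$. The expected fraction of nonempty layers is at most $K\theta$. It thus suffices to prove
\begin{equation}\label{eq:goal}
\max_{|a|\le k_*}\|\wh c(a)-\bar C(a)\|=O_p(n^{-1/5}),\qquad\|\wh c(0)-H\bar C(0)H\T\|=o_p(\sqrt\theta).
\end{equation}

\emph{The thin case: graphs with few edges.} Let $\pi_t=p_t(0)\ge e^{-K\ell}$ and $M_k=m^{-1}\sum_t\pi_tC_t^{\otimes k}$. Define $\psi_e^*$ and $\wh M_k^*$ like $\psi_e$ and $\wh M_k$, with $X$ in place of $V$. Then
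\begin{equation}\label{eq:pa}
p_t(a)=\pi_t\prod_{e\in a}\frac{P_{te}}{1-P_{te}},\qquad\sum_eP_{te}\psi_e^*=X\T P_tX=\nu C_t .
\end{equation}
Take $k\le k_*+1$. Then $k!K^k=n^{o(1)}$, $\nu^k\ge\nu^2n^{-o(1)}$, and $\rho\le\ell/n^2$. By \eqref{eq:pa},
\[
\E\wh M_k^*=\frac1{m\nu^k}\sum_t\pi_t\sum_{f_1,\dots,f_k\ \mathrm{distinct}}\ \bigotimes_{l=1}^k\frac{P_{tf_l}\psi_{f_l}^*}{1-P_{tf_l}}=M_k+O\{K^kk^2(\rho+n^{-2})\}.
\]
The error accounts for the denominators and for the at most $k^2n^{2k-2}$ tuples with a repeated edge. By independence across layers, (F1) and \eqref{eq:basic},
\[
\E\|\wh M_k^*-\E\wh M_k^*\|^2\le\frac{k!K^k}{\epsilon m\nu^k}\le n^{-2+o(1)}.
\]
Replacing $\psi_e^*$ by $\psi_e$ one factor at a time gives
\[
\|\wh M_k-\wh M_k^*\|\le kK^k\delta\cdot\frac{k!\,\#\{t\in\tr:|A_t|=k\}}{\epsilon m\nu^k},
\]
and the last fraction has mean at most $K^k$ by (F1). Markov's inequality and a union bound over $k$ yield $\max_{k\le k_*+1}\|\wh M_k-M_k\|=O_p(n^{-1/4})$.

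For fixed $e$, the ratio $P_{te}/\langle C_t,\psi_e^*\rangle$ does not depend on $t$. So if $a$ has edges $e_1,\dots,e_k$, then \eqref{eq:pa} gives
\[
\bar C(a)=\frac{M_{k+1}[\psi_{e_1}^*,\dots,\psi_{e_k}^*]}{M_k[\psi_{e_1}^*,\dots,\psi_{e_k}^*]}+O(k\rho).
\]
By Assumption \ref{as:three}, the denominator is at least $e^{-K\ell}\kappa^{-k}=n^{-o(1)}$. The numerator and denominator differ from those in $\wh c(a)$ by $O_p(n^{-1/4+o(1)})$, uniformly over $|a|\le k_*$. This proves the first part of \eqref{eq:goal}. If $\nu\ge1/\ell$, it also proves the second, because $\theta\ge1/\ell$ and $\|H-I_d\|\le n^{-1/3}$.

\emph{The thin case: the empty graph when $\nu<1/\ell$.} Write $\wh M_1=V\T\bar AV/\nu$, where $\bar A=(\epsilon m)^{-1}\sum_{t\in\tr:|A_t|=1}A_t$. The entries of $\E\bar A-\rho XM_1X\T$ are $O(\rho^2)$, and $\E\|\bar A-\E\bar A\|_\Fr^2\le K\nu/(\epsilon m)$. Since $\|V\|^2=n$,
\[
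\wh M_1=HM_1H\T+O(\rho)+O_p\Big(\sqrt\nu\cdot\frac n{\sqrt{\epsilon m\nu^2}}\Big)=HM_1H\T+o_p(\sqrt\nu),
\]
where we used $\epsilon m\nu^2\ge n^2\sqrt{s_n}$. This bound needs no independence between $V$ and $\bar A$. Also $\wh M_0=M_0+O_p((\epsilon m)^{-1/2})=M_0+o_p(\sqrt\nu)$ and $M_0\to1$. As $\bar C(0)=M_1/M_0$ and $\theta=\nu$, the second part of \eqref{eq:goal} follows. \qed

\subsection{The estimated instruments attain the information}

Multiplying all instruments by $H^{-1}$ does not change $\wh x_i$. For $i\in F$ and $t\notin\tr$, put $\omega_{tj}=H^{-1}w_{tj}^{(i)}$ if $j\in R$ and $\omega_{tj}=0$ otherwise. These vectors are bounded by $K$. Define
\[
J_i=\rho\sum_{t\notin\tr}\sum_j\omega_{tj}x_j\T C_t,\qquad\Omega_i=\sum_{t\notin\tr}\sum_jP_{tij}(1-P_{tij})\omega_{tj}\omega_{tj}\T .
\]

\begin{lemma}\label{lem:JO}
$\max_i\|\I_i^{-1/2}J_i\I_i^{-1/2}-I_d\|+\max_i\|\I_i^{-1/2}\Omega_i\I_i^{-1/2}-I_d\|=o_p(1)$.
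\end{lemma}

\begin{proof}
Define $J_i^*$ and $\Omega_i^*$ in the same way from $\omega_{tj}^*=\bar C_tx_j/\varsigma(x_i\T\bar C_tx_j)$, $j\in[n]$. We first prove the claim for these matrices.

In the thick case, replace $\bar C_t$ by $C_t$ and add the training layers to the sums. By Lemma \ref{lem:info}(b), this changes $J_i^*$ and $\Omega_i^*$ by $o_p(N)$ uniformly in $i$. It turns both into $\I_i^\circ=\I_i+o(N)$.

In the thin case, each matrix is a sum over $t\in[m]$ of independent terms of norm at most $Kn\rho$. The identity $\E(C\mid A)=\bar C$ gives $\E J_i^*=(1-\epsilon)\I_i$. It also shows that $\E\Omega_i^*$ lies between $(1-K\rho)(1-\epsilon)\I_i$ and $(1+K\rho)(1-\epsilon)\I_i$. By Hoeffding's inequality, the deviations from these means are $O_p(n\rho\sqrt{m\log n})$ uniformly in $i$. This is $o_p(N)$ because $m\theta^2\ge n^2/\ell^2$. In both cases the claim for $J_i^*$ and $\Omega_i^*$ follows from $\I_i\succeq cNI_d$.

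We now compare $\omega$ with $\omega^*$. Let $\beta_t=\|\wh C_t^F-H\bar C_tH\T\|$. Then
\[
H^{-1}\wh C_t^Fv_j=\bar C_tH\T v_j+O(\beta_t),\quad H\T v_j=x_j+O(\delta),\quad v_i\T\wh C_t^Fv_j=x_i\T\bar C_tx_j+O(\delta+\beta_t).
\]
The function $1/\varsigma$ is bounded, and Lipschitz on bounded sets. So for $j\in R$,
\[
\|\Sigma^{-1/2}(\omega_{tj}-\omega_{tj}^*)\|\le KN^{-1/2}\beta_t+K\delta\|\Sigma^{-1/2}\bar C_t\| .
\]
For the at most $4\sqrt n$ indices $j\notin R$, the left-hand side is at most $K\|\Sigma^{-1/2}\bar C_t\|$. The variable $\Lambda=n\rho\sum_{t=1}^m\|\Sigma^{-1/2}\bar C_t\|_\Fr^2$ has mean $d$. Hence, by Lemma \ref{lem:learn},
\[
\mathcal D:=\max_i\rho\sum_{t\notin\tr}\sum_j\|\Sigma^{-1/2}(\omega_{tj}-\omega_{tj}^*)\|^2\le\frac K{m\theta}\max_F\sum_{t\notin\tr}\beta_t^2+K(\delta^2+n^{-1/2})\Lambda=o_p(1).
\]
Cauchy--Schwarz gives $\|\Sigma^{-1/2}(\Omega_i-\Omega_i^*)\Sigma^{-1/2}\|\le K(\mathcal D+\sqrt{\mathcal D\Lambda})=o_p(1)$.

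For $J_i$, the empty layers need separate treatment. Let $\mathcal E=\{t\notin\tr:A_t=0\}$, and let $C_{\mathcal E}$ be the average of $C_t$ over $\mathcal E$. (If $\mathcal E$ is empty, the terms involving it are absent.) Put $\widetilde C_t=C_{\mathcal E}$ for $t\in\mathcal E$ and $\widetilde C_t=C_t$ otherwise. Since $\omega_{tj}-\omega_{tj}^*$ is constant over $t\in\mathcal E$, we may replace $C_t$ by $\widetilde C_t$ in $J_i-J_i^*$. Cauchy--Schwarz then gives
\[
\|\Sigma^{-1/2}(J_i-J_i^*)\Sigma^{-1/2}\|\le K\sqrt{\mathcal D\Lambda'},\qquad\Lambda'=n\rho\sum_{t\notin\tr}\|\widetilde C_t\Sigma^{-1/2}\|^2 .
\]
There are $O_p(m\theta)$ nonempty layers, and each contributes at most $K/(m\theta)$ to $\Lambda'$. The layers in $\mathcal E$ contribute at most
\[
2\Lambda+\frac K{m\theta}|\mathcal E|\,\|C_{\mathcal E}-\bar C(0)\|^2\le2\Lambda+\frac K{m\theta}\Big\|\sum_{t=1}^m\mathbf 1(t\in\mathcal E)\{C_t-\bar C(0)\}\Big\| .
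\]
The last sum has independent bounded terms, and its mean is zero by the definition of $\bar C(0)$. It is therefore $O_p(\sqrt m)$, and $\sqrt m\le m\theta$ by \eqref{eq:basic}. Thus $\Lambda'=O_p(1)$. The lemma follows because $\I_i\succeq c\Sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\mathcal G_F$ be the $\sigma$-field generated by the random splits, the training data, and all edges inside $R=[n]\setminus(F\cup T)$. For $i\in F$, the instruments and the matrices $J_i,\Omega_i$ are $\mathcal G_F$-measurable. Given $\mathcal G_F$, the variables $E_{tkj}$ with $t\notin\tr$, $k\in F\cup T$ and $j\in R$ are independent and keep their original laws.

By Lemma \ref{lem:JO}, there are a deterministic sequence $\eta_n\to0$ and events $\mathcal A_F\in\mathcal G_F$ with $\PP(\bigcap_F\mathcal A_F)\to1$ and the following property. On $\mathcal A_F$, the event fixed at the start of this appendix holds, and both norms in Lemma \ref{lem:JO} are at most $\eta_n$ for all $i\in F$. All conditional statements below are made on $\mathcal A_F$.

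Put $z_k^{(i)}=J_i^{-1}\sum_{t\notin\tr}\sum_jE_{tkj}\omega_{tj}$ and $z_i=z_i^{(i)}$. Then
\begin{equation}\label{eq:lin}
\I_i^{1/2}z_k^{(i)}=(\I_i^{-1/2}J_i\I_i^{-1/2})^{-1}\sum_{t\notin\tr}\sum_{j\in R}E_{tkj}\,\I_i^{-1/2}\omega_{tj}.
\end{equation}
Given $\mathcal G_F$, this is a sum of independent centered vectors of norm at most $KN^{-1/2}$. Its covariance is $I_d+O(\eta_n)$ when $k=i$. For $k\in T$ its covariance is at most $KI_d$, since all edge variances are comparable by Assumption \ref{as:three}.

\emph{The leading term.} The Lindeberg theorem, applied conditionally, shows that $\I_i^{1/2}z_i$ converges in distribution to $\mathrm N_d(0,I_d)$. For a unit vector $u$, the variable $u\T z_i$ has conditional variance at most $(1+O(\eta_n))/\mu_i$ and summands at most $K(N\mu_i)^{-1/2}$. Since $r_n^2\mu_i/N\le K\log n/N\to0$, Bernstein's inequality gives, for each fixed $b>0$,
\[
\PP(u\T z_i>br_n\mid\mathcal G_F)\le\exp\{-(1-o(1))b^2r_n^2\mu_i/2\}.
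\]
A sufficiently fine finite net of the unit sphere then gives, for large $n$,
\[
\PP\{\|z_i\|>(1+\eta/2)r_n\mid\mathcal G_F\}\le K_\eta e^{-(1+\eta/2)r_n^2\mu_i/2}\le K_\eta n^{-c\eta}e^{-r_n^2\mu_i/2}.
\]
Summing over $i$ and using \eqref{eq:info}, we obtain
\begin{equation}\label{eq:max}
\PP\big\{\max_i\|z_i\|\le(1+\eta/2)r_n\big\}\to1 .
\end{equation}

\emph{The remainder.} Let $\Xi_i=|T|^{-1}\sum_{k\in T}z_k^{(i)}v_k\T$. Given $\mathcal G_F$, the noise vectors of different vertices of $F\cup T$ are independent. So \eqref{eq:lin}, Bernstein's inequality and union bounds give
\[
\max_i\|\Sigma^{1/2}\Xi_i\|+\max_F\Big\|\frac1{|F|}\sum_{i\in F}\Sigma^{1/2}z_ix_i\T\Big\|=O_p(n^{-1/4}\sqrt{\log n}).
\]
Markov's inequality gives $n^{-1}\sum_i\|\Sigma^{1/2}z_i\|^2=O_p(1)$. Apply \eqref{eq:key} with $q_k=v_k/|T|$. By \eqref{eq:G} and \eqref{eq:max}, $\max_i\|\Sigma^{1/2}(z_i'-z_i)\|=o_p(1)$. Hence $Z=n^{-1/2}[z_1',\dots,z_n']\T$ satisfies
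\[
\|U\T Z\Sigma^{1/2}\|=o_p(1),\qquad\|Z\Sigma^{1/2}\|=O_p(1),\qquad\|Z\|=O_p(N^{-1/2}).
\]
Lemma \ref{lem:geom} with $\Gamma=\Sigma^{1/2}$ yields $\|Q\Sigma^{1/2}\|=o_p(1)$. Since $\sqrt n\,\Delta(\wh U,U)\T e_i=z_i'+Q\T(x_i+z_i')$, we conclude that
\[
\max_i\big\|\Sigma^{1/2}\{\sqrt n\,\Delta(\wh U,U)\T e_i-z_i\}\big\|=o_p(1).
\]
The limit theorem follows because $\I_i\preceq K\Sigma$. The bound on $L(\wh U,U)$ follows from \eqref{eq:max}, because $\|\Sigma^{-1/2}\|\le Kr_n/\sqrt{\log n}$. \qed

\section{Proof of the Local Minimax Theorem (Theorem \ref{thm:lower})}

\subsection{Proof of Lemma \ref{lem:div}}

Let $f(u)=\gamma^{-1}\{u^{1+\gamma}-1-(1+\gamma)(u-1)\}$. The divergence $\mathsf D_\gamma$ is additive over products, and $\mathsf D_\gamma(q\|p)\le\sum_ap(a)f\{q(a)/p(a)\}$. We have $f(u)\sim(1+\gamma)(u-1)^2/2$ as $u\to1$. Also $f(u)\le(u-1)^2$ for all $u\ge0$, because $u^\gamma\le1+\gamma(u-1)$. By Lemma \ref{lem:info}(a), terms that are $o(N\|h\|^2)$ can be ignored.

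\emph{The thick case.} Only the edges at $i$ change their laws, and their likelihood ratios are $1+O(r_n)$. The loops contribute $O(m\rho\|h\|^2)=o(N\|h\|^2)$. The other edges contribute at most
\[
\frac{1+\gamma+o(1)}2\sum_t\sum_{j\ne i}\frac{\rho\,(h\T C_tx_j')^2}{\varsigma\{(x_i')\T C_tx_j'\}}=\frac{1+\gamma}2\,h\T\I_i^\circ h+o(N\|h\|^2).
\]
Lemma \ref{lem:info}(b) completes this case.

\emph{The thin case.} We bound $m\sum_a\bar p'(a)f\{\bar p''(a)/\bar p'(a)\}$. If $a$ has $k$ edges at $i$, then
\[
|\log\{p_t''(a)/p_t'(a)\}|\le K\|h\|(k+n\rho)
\]
for every $t$, and the same bound holds for $\bar p''(a)/\bar p'(a)$. Here $n\rho\le\ell/n$. By (F1), the graphs with $k\ne1$ contribute at most
\[
Km\|h\|^2\Big\{(n\rho)^2+\sum_{k\ge2}\frac{(Kn\rho)^k}{k!}k^2e^{Kk}\Big\}\le Km(n\rho)^2\|h\|^2\le\frac{K\ell}nN\|h\|^2 .
\]

A graph $a$ with $k=1$ consists of an edge $\{i,j\}$ and a graph $a_0$ with no edge at $i$. For $j\ne i$,
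\[
p_t'(a)=\rho\,p_t'(a_0)\,(x_i')\T C_tx_j'\,\{1+O(\rho)\},\qquad\frac{p_t''(a)}{p_t'(a)}-1=\frac{h\T C_tx_j'}{(x_i')\T C_tx_j'}+O(n\rho\|h\|).
\]
Averaging over $t$ gives
\begin{align*}
\bar p'(a)&=\rho\,\bar p'(a_0)\,(x_i')\T\bar C'(a_0)x_j'\,\{1+O(\rho)\},\\
\bar p''(a)-\bar p'(a)&=\rho\,\bar p'(a_0)\{h\T\bar C'(a_0)x_j'+O(n\rho\|h\|)\}.
\end{align*}
For $j=i$ the same formulas hold, with $2x_i'+h$ in place of $x_j'$ in the second one.

Consider the Euclidean norm of the vector with entries $\sqrt m\,\{\bar p''(a)-\bar p'(a)\}/\sqrt{\bar p'(a)}$, indexed by the graphs with $k=1$. The main terms with $j\ne i$ have squared norm at most $(1+O(\rho))h\T\I_i'h$. The main terms with $j=i$ have squared norm at most $(K/n)h\T\I_i'h$. The error terms have squared norm at most $Km(n\rho)^3\|h\|^2=o(N\|h\|^2)$. By the triangle inequality and Lemma \ref{lem:stable}, the whole vector has squared norm at most $(1+o(1))h\T\I_ih$. The likelihood ratio is $1+O(r_n)$ on these graphs, so the expansion of $f$ at $1$ finishes the proof. \qed

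\subsection{Proof of Theorem \ref{thm:lower}}

\emph{The hypercube.} Let $S$ consist of the $\lceil n/\log n\rceil$ vertices with the smallest $\mu_i$. By \eqref{eq:info} and Lemma \ref{lem:info}(a),
\begin{equation}\label{eq:many}
\sum_{i\in S}e^{-(1-\eta/2)r_n^2\mu_i/2}\ge n^{c\eta}\sum_{i\in S}e^{-r_n^2\mu_i/2}\ge\frac{n^{c\eta}}{\log n}.
\end{equation}
For $i\in S$, let $h_i$ be an eigenvector of $\I_i$ with eigenvalue $\mu_i$ and length $(1-\eta/2)r_n$. For $\sigma\in\{-1,0,1\}^S$, let $X_\sigma$ have rows $x_i+\sigma_ih_i$ for $i\in S$ and $x_i$ otherwise. These matrices are admissible. Put $U_\sigma=X_\sigma(X_\sigma\T X_\sigma)^{-1/2}$ and $\QQ_\sigma=\QQ_{X_\sigma}$. Define
\[
\mathcal B_\sigma=\{L(\check U,U_\sigma)\le(1-\eta)r_n\},\qquad\zeta=\min_\sigma\QQ_\sigma(\mathcal B_\sigma).
\]

\emph{Decoding.} Since $|S|=o(n)$, we have $\|X_\sigma-X\|=o(r_n\sqrt n)$ and $X_\sigma\T X_\sigma/n=I_d+o(r_n)$, uniformly in $\sigma$. Hence $\|U_\sigma-U\|=o(r_n)$ and $\|\sqrt nU_\sigma-X_\sigma\|_{2\to\infty}=o(r_n)$.

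Let $W=\sgn(\check U\T U_\sigma)$. On $\mathcal B_\sigma$ we have $\|\check UW-U_\sigma\|\le r_n$, and the first claim of Lemma \ref{lem:geom} gives $U_\sigma\T\check UW=I_d+O(r_n^2)$. Thus $U\T\check UW=I_d+o(r_n)$. The statistic
\[
\check X=\sqrt n\,\check U(U\T\check U)^{-1}=\sqrt n\,\check UW(U\T\check UW)^{-1}
\]
does not depend on $\sigma$. On $\mathcal B_\sigma$ it satisfies $\|\check X-X_\sigma\|_{2\to\infty}\le(1-\eta+o(1))r_n<(1-\eta/2)r_n$. Let $\check\sigma_i\in\{-1,1\}$ be the sign of $h_i\T(\check x_i-x_i)$, chosen arbitrarily if undefined. Then on $\mathcal B_\sigma$ we have $\check\sigma_i=\sigma_i$ whenever $\sigma_i\ne0$.

\emph{Counting edges.} Take $\sigma,\sigma'\in\{-1,1\}^S$ that differ only at $i$, and let $\sigma^0=(\sigma+\sigma')/2$. On $\mathcal B_{\sigma^0}$ we have $\check\sigma\in\{\sigma,\sigma'\}$. After exchanging the names if necessary, $\QQ_{\sigma^0}(\check\sigma=\sigma')\ge\zeta/2$. Put $\gamma=\eta/2$. H\"older's inequality and Lemma \ref{lem:div} give, for large $n$,
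\[
\QQ_\sigma(\check\sigma=\sigma')\ge(\zeta/2)^{1+1/\gamma}\,e^{-\mathsf D_\gamma(\QQ_{\sigma^0}\|\QQ_\sigma)}\ge(\zeta/2)^{1+1/\gamma}\,e^{-(1-\eta/2)r_n^2\mu_i/2}.
\]
Here we used $(1+\eta/2)(1-\eta/2)<1$. For each $i$ there are $2^{|S|-1}$ such pairs, and $\sum_\sigma\sum_{\sigma'}\QQ_\sigma(\check\sigma=\sigma')=2^{|S|}$, where both sums run over $\{-1,1\}^S$. By \eqref{eq:many},
\[
(\zeta/2)^{1+1/\gamma}\,n^{c\eta}/\log n\le2 .
\]
So $\zeta\le n^{-c'}$ for some $c'>0$ and all large $n$.

\emph{Proof of (a).} Let $\zeta_0$ be the infimum in (a). In the thick case each $\QQ_\sigma$ is a model in $\mathcal N_n$, so $\zeta_0\le\zeta\to0$.

In the thin case we use the following consequence of \cite[Theorem 1.2(3)]{HNW}. Let $q_1,\dots,q_m$ be probability laws with $\max_{t,u}\chi^2(q_t\|q_u)\le\chi$. Let $\PP$ be the average of $\bigotimes_tq_{\pi(t)}$ over all permutations $\pi$, and let $\QQ=(m^{-1}\sum_tq_t)^{\otimes m}$. Then
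\[
1+\chi^2(\PP\|\QQ)\le(1+\chi)^{1+\chi}.
\]
Apply this to the laws of the layers under $X_\sigma$, and call the permutation average $\PP_\sigma$. By Assumption \ref{as:three}, we may take $1+\chi=(1+K\rho)^{n^2}\le e^{K\ell}=(\log n)^{o(1)}$. Thus $1+\chi^2(\PP_\sigma\|\QQ_\sigma)=n^{o(1)}$. The law $\PP_\sigma$ is a mixture of models in $\mathcal N_n$ that share the subspace $U_\sigma$. By Cauchy--Schwarz,
\[
\zeta_0^2\le\PP_\sigma(\mathcal B_\sigma)^2\le n^{o(1)}\QQ_\sigma(\mathcal B_\sigma)
\]
for every $\sigma$. Hence $\zeta_0^2\le n^{o(1)}\zeta\to0$.

\emph{Proof of (b).} Take any sequence of models in $\mathcal N_n$, and let $\Theta=\{(X')\T X'/n\}^{1/2}=I_d+o(1)$. In normalized form the model has parameters $\Theta^{-1}x_i'$ and $\Theta C_{\pi(t)}\Theta$. For large $n$ these satisfy Assumptions \ref{as:one}--\ref{as:three} with $2\kappa$. The information matrices of the model are $\Theta\I_i'\Theta$. By Lemma \ref{lem:stable}, their smallest eigenvalues are $(1+o(1))\mu_i$ uniformly in $i$, so the radius of the model is $(1+o(1))r_n$. Theorem \ref{thm:upper} applies along the sequence. Since the sequence was arbitrary, (b) follows. \qed

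\end{document}
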